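\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\eps}{\varepsilon}

\title{Importance sampling without momentum feedback: critical friction for Langevin exit problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Optimal importance sampling controls for underdamped Langevin dynamics depend on the momenta, whereas the biasing forces of molecular dynamics usually depend on the positions only. Hartmann, J\"oster, Sch\"utte, Sikorski and Weber justify such forces formally in the high friction limit. Here we determine how far the friction can be lowered. We consider the moment generating function of the exit time of a particle that starts at rest at the bottom of a potential well. We optimize over all stationary position-dependent forces, at fixed friction and on the exponential scale as the temperature tends to zero. For a one-dimensional well, the estimator without reweighting (with a polynomial time cutoff) can attain the Arrhenius exponent if and only if the friction is at least the minimal front speed of an associated reaction-diffusion equation. Below that value we compute its error exponent exactly. We also give a necessary and sufficient condition for logarithmically efficient reweighting. If the curvature between bottom and barrier is largest at the bottom, where it equals $\omega^2$, the two thresholds are $2\omega$ and $((7+5\sqrt2)/2)^{1/2}\omega\approx2.65\,\omega$. Adding uncoupled harmonic coordinates removes the first threshold and leaves the second unchanged. In every dimension, the second constant suffices for potentials whose Hessian is bounded and at most $\omega^2$, for the exit from a suitable basin of attraction and a sufficiently large parameter in the generating function.
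\end{abstract}

\tableofcontents

\section{Introduction}

Thermally activated escape from a potential well is the basic rare event of chemical physics and molecular dynamics. The probability of observing it in a simulation of moderate length is exponentially small in the inverse temperature. Direct simulation is therefore commonly replaced by simulation under an additional force that helps the system over the barrier.

There are two ways of recovering the quantity of interest from the forced dynamics. One can reweight the trajectories by their likelihood ratio. This gives an unbiased estimator, and the force should minimize its second moment, e.g.\ \cite{DW,VW}. Or one can read off the logarithm of the quantity from the expected cost of the force \cite{BD98,HS}. This avoids reweighting at the price of a bias, and the force should minimize that bias. Hartmann, J\"oster, Sch\"utte, Sikorski and Weber \cite{source} compare the two resulting control problems for path functionals with unbounded stopping times. Both have the same optimal feedback.

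For underdamped Langevin dynamics, this feedback is a gradient with respect to the momenta. As pointed out in \cite[Sec.~6.1]{source}, this does not fit molecular dynamics practice, where biasing forces are functions of the configuration. The remedy proposed there, for committor functions, is a formal high friction expansion whose leading term is a position-dependent force; cf.\ \cite{HLZP}. A quantitative analysis is left open. Numerical control methods for underdamped systems have been developed in \cite{SL,Du}, but we know of no result on the best performance that position-dependent forces can achieve at a given friction.

In this paper we answer that question on the exponential scale for the exit problem of \cite[Sec.~6.2]{source}. The quantity of interest is $\Psi=\E[e^{-\lambda\tau}]$, where $\tau$ is the exit time of a particle of unit mass that starts at rest at the bottom of a well of the potential $V$. Two points distinguish our setting from the high friction approximation. The friction $\gamma$ stays fixed while the inverse temperature $\beta$ tends to infinity. Moreover, we optimize over all measurable forces $F(r)$ of linear growth, with arbitrary dependence on $\beta$. The lower bounds therefore apply to every algorithm that produces such a force.

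\paragraph{Contribution of this work}

Consider first a one-dimensional well with a nondegenerate minimum at $0$ and a nondegenerate barrier of height $\Delta$ at $\ell$ (Assumption \ref{ass:well}). Then $\Psi=e^{-\beta\Delta+o(\beta)}$.

\begin{enumerate}
\item Without reweighting, and with trajectories cut off at time $\beta^2$, the best position-dependent force yields the exponent
\[
\Delta+\sup_{h\ge0,\ h'<0}\ \int_0^\ell\left(hV'-\frac{\gamma^2h^2(1+h)^2}{2|h'|}\right)dr
\]
instead of $\Delta$. The error vanishes if and only if $\gamma\ge\gamma_*$, the minimal front speed of the equation $\partial_tu=\partial_z^2u+V'(u)$. It is at least of order $1/\gamma$ for small friction (Theorem \ref{thm:log}).

\item With reweighting, the relative variance can be made subexponential if and only if $p'\le(3-2\sqrt2)\gamma$ on $(0,\ell)$. Here $p(r)$ is the speed of the noiseless particle that slides down from the barrier. There is a similar criterion for every moment of order $\alpha>1$. As $\gamma\to0$, the best variance exponent tends to that of crude Monte Carlo (Theorem \ref{thm:moment}).

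\item If $V''\le V''(0)=\omega^2$ on $[0,\ell]$, the two criteria become
\[
\gamma\ge2\omega\qquad\text{and}\qquad\gamma\ge\gamma_2:=\sqrt{\frac{7+5\sqrt2}{2}}\;\omega\approx2.65\,\omega
\]
(Corollary \ref{cor:threshold}).

\item If uncoupled harmonic coordinates are added, the estimator without reweighting attains the correct exponent at \emph{every} friction, while the criterion for reweighting does not change (Corollary \ref{cor:separation}).
\end{enumerate}

Finally, in any dimension $n$, let $V$ have at least two wells and a bounded Hessian with $\nabla^2V\le\omega^2I$. For $\gamma\ge\gamma_2$ and $\lambda\ge n\gamma$ we construct a temperature-independent bias potential that is logarithmically efficient for the exit from an associated basin of attraction. The constant cannot be lowered in any dimension (Theorem \ref{thm:highdim}).

Several tools are borrowed. The upper bounds on moments use the subsolution method of Dupuis and Wang \cite{DW}. The idea that atypical trajectories can dominate a second moment goes back to Glasserman and Wang \cite{GW}. The difficulties caused by rest points, and the remedy of modifying the subsolution near them, are discussed in \cite{DSZ}. The formula in item 1 is a nonlinear version of the variational principle of Benguria and Depassier \cite{BD96} for front speeds, and we use their trial function to bound it from below.

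\paragraph{Outline of the paper}
Section \ref{sec:setup} introduces the two control problems and the basic estimates. Section \ref{sec:log} treats the formulation without reweighting, and Section \ref{sec:moment} the moments of the reweighted estimator. Higher dimensions are the subject of Section \ref{sec:highdim}, and Section \ref{sec:fin} discusses the scope of the results. Appendix \ref{app:rest} contains a cutoff argument near rest points, and Appendix \ref{app:psi} the construction of the bias potential.

\section{Configurational controls}\label{sec:setup}

Let $V\colon\R^n\to\R$ be smooth, with $V(r)\to\infty$ as $|r|\to\infty$ and a nondegenerate local minimum $V(0)=0$. We write $H(r,s)=\frac12|s|^2+V(r)$ and consider the process $X=(R,S)$ given by
\begin{equation}\label{uld}
\begin{aligned}
dR_t&=S_t\,dt\,,& R_0&=0\,,\\
dS_t&=\big(F(R_t)-\nabla V(R_t)-\gamma S_t\big)dt+\sqrt{2\gamma\beta^{-1}}\,dB_t\,,& S_0&=0\,.
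\end{aligned}
\end{equation}
The force $F$ belongs to the class $\cC$ of Borel maps $\R^n\to\R^n$ of at most linear growth. We call $P^F$ the law of $X$ and set $P=P^0$. The Lyapunov function $H+|r|^2$ rules out explosion. By Girsanov's theorem, the density of $P^F$ with respect to $P$ up to time $t$ is
\[
\sL_t=\exp\left(\sqrt{\frac{\beta}{2\gamma}}\int_0^tF(R_u)\cdot dB_u-\frac{\beta}{4\gamma}\int_0^t|F(R_u)|^2du\right),
\]
where $B$ is the Brownian motion that drives $X$ under $P$. Positive constants $c,C$ may change from line to line and never depend on $\beta$.

\subsection{Two stochastic control problems}

Let $D\subset\R^n$ be an open set containing $0$, let $\tau=\inf\{t\colon R_t\notin D\}$, and fix $\lambda>0$. We want to compute $\Psi=\E[e^{-\lambda\tau}]$.

\begin{definition}[Cost functionals]
For $F\in\cC$ and $\sigma=\min\{\tau,\beta^2\}$, let
\[
J(F)=\E^F\left[\lambda\sigma+\frac{\beta}{4\gamma}\int_0^\sigma|F(R_t)|^2dt\right].
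\]
Let $Z=e^{-\lambda\tau}\sL_\tau^{-1}\mathbf 1_{\{\tau<\infty\}}$, and for $\alpha\ge1$ let
\[
M_\alpha(F)=\E^F[Z^\alpha]=\E\big[e^{-\alpha\lambda\tau}\sL_\tau^{1-\alpha}\mathbf 1_{\{\tau<\infty\}}\big].
\]
\end{definition}

Up to the cutoff, $J$ is the cost in the log transformation approach of \cite{source}, and $e^{-J}$ is the estimate of $\Psi$ without reweighting. The cutoff prevents rare trapped trajectories from dominating the cost. It can only lower $J$, so our lower bounds on $J$ also hold without it. The reweighted estimator $Z$ is unbiased, that is, $M_1=\Psi$.

The Gibbs variational principle (see \cite{BD98,source}) and Jensen's inequality give
\begin{equation}\label{gibbs}
J(F)\ge-\log\E[e^{-\lambda\sigma}]\ge-\log\big(\Psi+e^{-\lambda\beta^2}\big),\qquad M_\alpha(F)\ge\Psi^\alpha .
\end{equation}
These bounds hold for time-dependent forces as well. We measure how closely they can be approached within $\cC$.

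\begin{definition}[Error exponents]
We set
\[
\cE_{\log}=\lim_{\beta\to\infty}\frac1\beta\Big(\inf_{F\in\cC}J(F)+\log\Psi\Big),\qquad
\cE_\alpha=\liminf_{\beta\to\infty}\frac1\beta\log\inf_{F\in\cC}\frac{M_\alpha(F)}{\Psi^\alpha}\,,
\]
the former provided that the limit exists.
\end{definition}

If $\cE_{\log}>0$, then $e^{-J}$ underestimates $\Psi$ by an exponentially large factor for every choice of forces. If $\cE_2>0$, then the relative variance of $Z$ grows exponentially for every choice of forces. Whenever we prove $\cE_\alpha=0$, the proof shows that the lower limit is a limit.

\subsection{Test paths and subsolutions}

The force and the action of a path $\varphi\colon[0,T]\to\R^n$ are (cf.\ \cite{FW})
\[
w=\ddot\varphi+\gamma\dot\varphi+\nabla V(\varphi)\,,\qquad I(\varphi)=\frac1{4\gamma}\int_0^T|w|^2dt\,.
\]
A \emph{test path} is a $C^2$ path with $\varphi(0)=\dot\varphi(0)=0$ and $\varphi(T)\notin\overline D$.

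\begin{lemma}[Test paths]\label{lem:test}
Every test path satisfies $\liminf\beta^{-1}\log\Psi\ge-I(\varphi)$. If $F$ is bounded and Lipschitz with $F(\varphi(t))=w(t)$ on $[0,T]$, then $\limsup\beta^{-1}J(F)\le I(\varphi)$.
\end{lemma}

\begin{proof}
Apply either the force $w(t)\mathbf 1_{\{t\le T\}}$ or the feedback $F$ in (\ref{uld}). In both cases $\varphi$ is the noiseless solution. By Gronwall's lemma and the Gaussian tail of $\sup_{t\le T}|B_t|$, for each $\rho>0$ the event
\begin{equation}\label{tube}
\sup_{t\le T}\big(|R_t-\varphi(t)|+|S_t-\dot\varphi(t)|\big)\le\rho
\end{equation}
has probability at least $1-Ce^{-c\beta}$. For small $\rho$, on this event we have $\tau\le T$, and the cost is at most $\lambda T+\beta(I(\varphi)+O(\rho))$. Off the event it is at most $C\beta^3$. This proves the second claim, and the first follows from (\ref{gibbs}).
\end{proof}

For a function $W(r,s)$ and a force $F$, define
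\[
\cH[W,F]=s\cdot\nabla_rW-(\nabla V+\gamma s)\cdot\nabla_sW+\gamma\Big|\nabla_sW-\frac{\alpha-1}{2\gamma}F\Big|^2+\frac{\alpha-1}{4\gamma}|F|^2 .
\]
At each point $(r,s)$, this is a convex function of $(\nabla W,F)$ that vanishes at $(0,0)$. We call $W$ \emph{regular} if it is locally Lipschitz and $\nabla_sW$, $\nabla_s^2W$ exist and are continuous.

\begin{lemma}[Verification, cf.\ \cite{DW}]\label{lem:verif}
Let $W$ be regular, with $W(0,0)=0$ and $W\ge m$ on $\partial D\times\R^n$. If $F\in\cC$ and
\[
\beta\,\cH[W,F]+\gamma\operatorname{tr}\nabla_s^2W\le\alpha\lambda\quad\text{a.e.\ in }D\times\R^n,
\]
then $M_\alpha(F)\le e^{-\beta m}$.
\end{lemma}

\begin{proof}
The component $R$ has finite variation, and $X_t$ has a density for $t>0$. Hence It\^o's formula extends to $W$ by mollification. Under $P$, the process
\[
\Pi_t=e^{\beta W(X_t)-\alpha\lambda t}\sL_t^{1-\alpha}
\]
has drift $\Pi_t\,(\beta\cH[W,F]+\gamma\operatorname{tr}\nabla_s^2W-\alpha\lambda)(X_t)$. Stopped at $\tau$, it is a nonnegative supermartingale with $\Pi_0=1$. Fatou's lemma gives $e^{\beta m}M_\alpha(F)\le1$.
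\end{proof}

\subsection{One-dimensional wells}

\begin{assumption}\label{ass:well}
We have $n=1$ and $D=(-\infty,\ell)$ for some $\ell>0$. Moreover,
\begin{enumerate}
\item $V'>0$ on $(0,\ell)$, $V'(\ell)=0$ and $V''(\ell)<0$;
\item $V'<0$ on $(-\infty,0)$ and $\limsup_{r\to-\infty}V'(r)<0$.
\end{enumerate}
\end{assumption}

This assumption is in force until the end of Section \ref{sec:log}. We write $\Delta=V(\ell)$ and $\omega^2=V''(0)$. We also fix a smooth function $b$ on $(-\infty,\ell]$ that has the sign of $V'$, equals $r(\ell-r)$ on $[-1,\ell]$, and is constant near $-\infty$. Then $b$ and $b'$ are bounded, and
\begin{equation}\label{bV}
bV'\ge c\,b^2 .
\end{equation}
It will supply the usual cross term in a Lyapunov function for Langevin dynamics, cf.\ \cite{MSH}.

Let $x(t)$ be the solution of $\ddot x+\gamma\dot x+V'(x)=0$ that leaves $\ell$ to the left at $t=-\infty$. Its energy decreases, and $(x,\dot x)\to(0,0)$ as $t\to\infty$. It cannot turn around before reaching $0$, because $V'>0$ on $(0,\ell)$. Let $p(r)>0$ be its speed when it first passes $r\in(0,\ell)$. Then $p$ extends continuously to $[0,\ell]$, and
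\begin{equation}\label{pODE}
pp'=\gamma p-V'\quad\text{on }(0,\ell)\,,\qquad p(\ell)=0\,.
\end{equation}
We call $K=\frac12p(0)^2$ the \emph{residual energy}.

The function $u=x(z-\gamma t)$ solves $\partial_tu=\partial_z^2u+V'(u)$, and $K=0$ means that it is a monotone front connecting $\ell$ to $0$. By the classical theory of monostable equations \cite{KPP,HR,AW}, there is a minimal speed $\gamma_*$ such that
\begin{equation}\label{kpp}
K=0\iff\gamma\ge\gamma_*\,,\qquad 2\omega\le\gamma_*\le2\sup_{0<r<\ell}\sqrt{V'(r)/r}\,.
\end{equation}

\begin{lemma}\label{lem:p}
The function $p$ is Lipschitz on $[0,\ell]$ and satisfies $p\ge cV'$. Furthermore,
\[
K=\Delta-\gamma\int_0^\ell p\,dr\ge\Delta-\gamma\ell\sqrt{2\Delta}\,.
\]
\end{lemma}

\begin{proof}
Integrating (\ref{pODE}) gives the formula for $K$ and the bound $p\le\sqrt{2\Delta}$. Choose $A>\gamma$ with $A(A-\gamma)\ge\max_{[0,\ell]}|V''|$. Where $Ap<V'$, we have $p'=\gamma-V'/p<\gamma-A$, and hence $(Ap-V')'<0$. If $Ap-V'$ were negative somewhere, it would thus decrease up to $\ell$, where it vanishes. So $Ap\ge V'$, and $\gamma-A\le p'\le\gamma$.
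\end{proof}

The time reversal $\varphi_*(t)=x(-t)$ is the \emph{instanton}. It satisfies
\begin{equation}\label{instanton}
w=2\gamma\dot\varphi_*\,,\qquad\frac{w^2}{4\gamma}=\gamma\dot\varphi_*^2=\frac{d}{dt}H(\varphi_*,\dot\varphi_*)\,,
\end{equation}
so its total action is $\Delta$. Two states near the same rest point can be joined in unit time with small action. Hence, for all $N,\delta>0$, there is a test path of action at most $\Delta+\delta$ that follows a time shift of $\varphi_*|_{[-N,N]}$ before its first exit from $D$. We call such a path a \emph{truncated instanton}.

The next lemma removes the second order term from Lemma \ref{lem:verif}, so that every $\lambda>0$ can be treated.

\begin{lemma}[Rest points]\label{lem:rest}
Let $\alpha\ge1$ and $F\in\cC$. Let $W$ be regular, with bounded $\partial_s^2W$, and suppose that
\[
\cH[W,F]\le0\ \text{ a.e.\ in }D\times\R\,,\qquad W(0,0)=0\,,\qquad W(\ell,s)\ge W(\ell,0)=\alpha\Delta\,.
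\]
Suppose also that $F=O(|r-r_0|)$ and $\nabla W=O(|r-r_0|+|s|)$ near $(r_0,0)$, for $r_0\in\{0,\ell\}$. Then $\limsup\beta^{-1}\log\inf_{\cC}M_\alpha\le-\alpha\Delta$ for every $\lambda>0$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:rest}.
\end{proof}

Taking $\alpha=1$, $W=H$ and $F=0$, and applying Lemma \ref{lem:test} to truncated instantons, we recover the Arrhenius law
\begin{equation}\label{arrhenius}
\Psi=e^{-\beta\Delta+o(\beta)}\quad\text{for every }\lambda>0 .
\end{equation}

\section{Moment generating function}\label{sec:log}

On the line, a position-dependent force does no net work along a closed loop. It cannot pump energy into an oscillation, which is how the instanton escapes when $K>0$. We now compute the price of this restriction. Let $\cG$ be the set of absolutely continuous functions $h\colon[0,\ell]\to[0,\infty)$ with $h'<0$ a.e., and define
\begin{equation}\label{Gamma}
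\Gamma(h)=\int_0^\ell\left(hV'-\frac{\gamma^2h^2(1+h)^2}{2|h'|}\right)dr\,,\qquad\Gamma_*=\sup_{h\in\cG}\Gamma(h)\,.
\end{equation}
Taking $h=\eta e^{-r}$ with $\eta\to0$ shows that $\Gamma_*\ge0$.

\subsection{Lower bound}

The lower bound must be uniform in $F$, so we cannot rely on a small noise limit for a fixed force. We use a deterministic estimate instead.

\begin{lemma}[Pathwise cost]\label{lem:pathwise}
Let $h\in\cG$ with $\Gamma(h)>-\infty$, and let $\eta>0$. There is $\eps>0$ with the following property. Let $F\in\cC$, let $\xi$ be continuous, and let $(R,Y)$ solve
\begin{equation}\label{RY}
\dot R=Y+\xi\,,\qquad\dot Y=F(R)-V'(R)-\gamma Y\,,\qquad R_0=Y_0=0\,.
\end{equation}
If $R$ first reaches $\ell$ at a finite time $\tau$ and $|\xi|\le\eps$ on $[0,\tau]$, then
\[
\frac1{4\gamma}\int_0^\tau F(R_t)^2dt\ge\Delta+\Gamma(h)-\eta\,.
\]
\end{lemma}

\begin{proof}
We may assume that $\int_0^\tau F(R_t)^2dt\le4\gamma(\Delta+|\Gamma(h)|)$. All constants below are independent of $F$, $\xi$ and $\tau$.

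\emph{Step 1: the trajectory is bounded.} For $\Lambda=H(R,Y)+a\,b(R)Y$ with $a>0$,
\[
\dot\Lambda=FY-\gamma Y^2+V'\xi+ab'(Y+\xi)Y+ab(F-V'-\gamma Y)\,.
\]
If $\eps$ is small, then $|V'\xi|\le\frac a4bV'+C\eps^2$ with $C=C(a)$. Indeed, either $|b|\ge4\eps/a$, or $R$ is within $O(\eps)$ of $0$ or $\ell$. Fixing a small $a$ and using (\ref{bV}) and Young's inequality, we get
\begin{equation}\label{lyap}
\dot\Lambda\le-c\big(Y^2+b(R)^2\big)+CF(R)^2+C\eps^2 .
\end{equation}
Where $c(Y^2+b^2)\le C\eps^2$, the state is close to a rest point and $\Lambda\le\Delta+1$. Elsewhere $\dot\Lambda\le CF^2$. Hence $\Lambda\le C$ on $[0,\tau]$, which implies $|R|+|Y|\le C$.

\emph{Step 2: the last excursion is short.} Fix $\delta\in(0,\ell/2)$. Let $t_1$ be the first time at which $R=\ell-\delta$. Let $t_0$ be the last earlier time at which $\max\{|R|,|Y|\}\le\delta$. On $[t_0,t_1]$, the quantity $Y^2+b(R)^2$ is bounded below by a positive constant depending on $\delta$. If $\eps$ is small in terms of $\delta$, then (\ref{lyap}) gives $t_1-t_0\le C_\delta$.

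\emph{Step 3: an energy inequality.} For $r\in(\delta,\ell-\delta]$, let $t(r)$ be the first time after $t_0$ at which $R=r$, and put $v(r)=\dot R_{t(r)}$. The area formula for the $C^1$ function $R$ shows that $v>0$ a.e., and that
\begin{equation}\label{area}
\int_{t_0}^{t(r)}\dot R^2dt\ge\int_\delta^rv\,,\qquad\int_{t_0}^{t_1}F(R)^2dt\ge\int_\delta^{\ell-\delta}\frac{F^2}{v}\,.
\end{equation}
It also gives $\int_{R_{t_0}}^\delta F^2\le\int_{t_0}^{t_1}F(R)^2|\dot R|\,dt\le C$. By the Cauchy--Schwarz inequality, $|\int_{R_{t_0}}^\delta F|\le C\sqrt\delta$.

We integrate the identity
\[
\frac{d}{dt}H(R,Y)=F(R)\dot R-\gamma Y^2+\xi\,\big(V'(R)-F(R)\big)
\]
from $t_0$ to $t(r)$. Since $F$ depends on the position only, the first term integrates to $\int_{R_{t_0}}^rF$. The initial energy is $O(\delta^2)$. By Steps 1 and 2, dropping the last term and replacing $Y$ by $\dot R$ cause errors of at most $C_\delta\eps$. With (\ref{area}) we obtain
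\begin{equation}\label{energy}
\frac12v(r)^2+\int_\delta^r(V'+\gamma v-F)\le\eta_0:=C\sqrt\delta+C_\delta\eps\,.
\end{equation}

\emph{Step 4: duality.} Put $g=1+h$. Consider the measure on $(\delta,\ell-\delta]$ with density $|g'|$ and an additional atom of mass $g(\ell-\delta)$ at the right endpoint. It gives mass $g(r)$ to $[r,\ell-\delta]$. Integrating (\ref{energy}) against it yields
\[
\int_\delta^{\ell-\delta}\Big(\frac12|g'|v^2+gV'+\gamma gv-gF\Big)\le g(0)\,\eta_0\,.
\]
Since $gF\le F^2/(4\gamma v)+\gamma g^2v$, it follows that
\begin{align*}
\frac1{4\gamma}\int_\delta^{\ell-\delta}\frac{F^2}v+g(0)\eta_0
&\ge\int_\delta^{\ell-\delta}\Big(gV'+\frac12|h'|v^2-\gamma ghv\Big)\\
&\ge\int_\delta^{\ell-\delta}\Big(gV'-\frac{\gamma^2g^2h^2}{2|h'|}\Big).
\end{align*}
The last integral tends to $\Delta+\Gamma(h)$ as $\delta\to0$. We conclude from (\ref{area}) by choosing first $\delta$ and then $\eps$.
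\end{proof}

\subsection{Upper bound}

Any monotone path can be imitated by a smooth feedback at almost the same cost.

\begin{lemma}[Monotone paths]\label{lem:monotone}
Let $\varphi\in C^1([0,T])$ be piecewise $C^2$, with $\varphi(0)=\dot\varphi(0)=0$ and $\varphi(T)=\ell$. Suppose that $\dot\varphi>0$ except at finitely many times. Then $\limsup\beta^{-1}\inf_\cC J\le I(\varphi)$.
\end{lemma}

\begin{proof}
Write speed and force as functions of the position, $v=\dot\varphi\circ\varphi^{-1}$ and $f=w\circ\varphi^{-1}$. The function $f$ is piecewise continuous, and $f(0)\ge0$. Given $\eta>0$, there are $\eps>0$ and $F\in C_c^\infty(\R)$ with
\[
F\ge f+\eps\ \text{ on }[0,\ell]\,,\qquad\int_0^TF(\varphi)^2dt\le\int_0^Tw^2dt+\eta\,.
\]
The noiseless trajectory under $F$ starts to the right. As long as it keeps moving to the right, its speed $\hat v(r)$ satisfies
\[
\frac12\big(\hat v^2-v^2\big)(r)=\int_0^r\big(F-f-\gamma(\hat v-v)\big)\,.
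\]
The right-hand side is strictly increasing wherever $\hat v-v<\eps/\gamma$. It is therefore positive for small $r>0$ and cannot return to zero. So $\hat v>v$ on $(0,\ell]$, and the trajectory crosses $\ell$ with positive speed. Its action up to that time is
\[
\frac1{4\gamma}\int_0^\ell\frac{F^2}{\hat v}\le\frac1{4\gamma}\int_0^\ell\frac{F^2}{v}\le I(\varphi)+\frac{\eta}{4\gamma}\,.
\]
Continue it for a short time and apply Lemma \ref{lem:test}.
\end{proof}

It remains to find a monotone path for which Step 4 above is sharp. It is obtained by reversing a descent whose friction becomes infinite in finite time.

\begin{lemma}[A matching path]\label{lem:shoot}
Let $K>0$, and let $\ell'<\ell$ be sufficiently close to $\ell$. There is $\varphi\in C^2([0,T])$ that goes from rest at $0$ to rest at $\ell'$, with $\dot\varphi>0$ on $(0,T)$ and $I(\varphi)\le\Delta+\Gamma_*$.
\end{lemma}

\begin{proof}
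Let $\tilde p$ be the speed of the noiseless, uncontrolled particle released from rest at $\ell'$. Orbits do not cross, so $\tilde p\le p$. By (\ref{pODE}), $p^2-\tilde p^2$ is nondecreasing on $(0,\ell')$. Thus $\tilde p(0)^2\ge2K-p(\ell')^2>0$ for $\ell'$ close to $\ell$, and this particle crosses $0$ in finite time.

Let $V'_+=V'\mathbf 1_{[0,\ell]}$, which is bounded, nonnegative and Lipschitz. For $T>0$, let $\varphi_T$ solve
\begin{equation}\label{coth}
\ddot\varphi=\gamma\coth(\gamma t/2)\,\dot\varphi-V'_+(\varphi)\ \text{ on }(0,T]\,,\qquad\varphi(T)=\ell',\quad\dot\varphi(T)=0\,.
\end{equation}
Variation of constants gives
\begin{equation}\label{voc}
\dot\varphi_T(t)=\sinh^2(\gamma t/2)\int_t^T\frac{V'_+(\varphi_T(u))}{\sinh^2(\gamma u/2)}\,du\,.
\end{equation}
Hence $0<\dot\varphi_T(t)\le t\max V'_+$ on $(0,T)$. It follows that $\varphi_T(0+)$ exists, depends continuously on $T$, and tends to $\ell'$ as $T\to0$. As $T\to\infty$, the path $\varphi_T(T-\cdot)$ converges locally uniformly to the descent from $\ell'$ with constant friction $\gamma$, which crosses $0$. So $\varphi_T(0+)<0$ for large $T$.

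Choose $T$ such that $\varphi=\varphi_T$ satisfies $\varphi(0+)=0$. Then $\varphi=O(t^2)$, the integrand in (\ref{voc}) is bounded, and $\dot\varphi(t)\sim ct^2$ as $t\to0$. In particular, $\varphi\in C^2([0,T])$.

Put $h=1/(e^{\gamma t}-1)$ and $g=1+h$. Then $\dot g=-\gamma gh$ and $\coth(\gamma t/2)=g+h$, so $w=2\gamma g\dot\varphi$. Regarded as a function of $r=\varphi(t)$, $h$ satisfies $|h'|=\gamma gh/\dot\varphi$ and $h=O(r^{-1/3})$. Using (\ref{coth}) and integrating by parts, we find
\begin{align*}
\int_0^{\ell'}gV'\,dr&=\int_0^T\big(\gamma g(g+h)\dot\varphi^2-g\dot\varphi\ddot\varphi\big)dt=\gamma\int_0^T\Big(g^2+\frac{gh}2\Big)\dot\varphi^2dt\,,\\
\int_0^{\ell'}\frac{\gamma^2g^2h^2}{2|h'|}\,dr&=\gamma\int_0^T\frac{gh}2\,\dot\varphi^2dt\,.
\end{align*}
The difference is $\gamma\int g^2\dot\varphi^2dt=I(\varphi)$. Therefore
\[
I(\varphi)=V(\ell')+\int_0^{\ell'}\Big(hV'-\frac{\gamma^2g^2h^2}{2|h'|}\Big)dr\,.
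\]
Define $h_\eps\in\cG$ as $h(\eps)(2-r/\eps)$ on $[0,\eps]$, as $h$ on $[\eps,\ell']$, and as $h(\ell')e^{-(r-\ell')/\eps}$ on $[\ell',\ell]$. On the two outer intervals, the negative term in (\ref{Gamma}) contributes $O(h(\eps)^3\eps^2)=O(\eps)$ and $O(\eps^2)$. Hence $I(\varphi)\le\Delta+\liminf_{\eps\to0}\Gamma(h_\eps)\le\Delta+\Gamma_*$.
\end{proof}

\begin{theorem}[Exact bias without reweighting]\label{thm:log}
Under Assumption \ref{ass:well}, for all $\gamma,\lambda>0$,
\[
\cE_{\log}=\Gamma_*\,.
\]
This exponent vanishes for $\gamma\ge\gamma_*$, and it is at least $K^2/(6\Delta)>0$ for $\gamma<\gamma_*$. For all small $\gamma$ it is at least $c/\gamma$, where $c>0$ depends only on $V$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Under $P^F$, let $B$ be the Brownian motion in (\ref{uld}), and set
\[
\xi_t=\sqrt{2\gamma\beta^{-1}}\int_0^te^{-\gamma(t-u)}dB_u\,,\qquad Y=S-\xi\,.
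\]
Then $(R,Y)$ solves (\ref{RY}). The law of the Ornstein--Uhlenbeck process $\xi$ does not depend on $F$. A union bound over unit time intervals shows that $\sup_{t\le\beta^2}|\xi_t|>\eps$ has probability at most $C\beta^2e^{-c\beta}$.

If $P^F(\tau>\beta^2)\ge\beta^{-1/2}$, then $J(F)\ge\lambda\beta^{3/2}$. Otherwise Lemma \ref{lem:pathwise} applies with probability $1-o(1)$, uniformly in $F$. Hence $\liminf\beta^{-1}\inf_\cC J\ge\Delta+\Gamma_*$.

\emph{Upper bound.} If $K>0$, continue the path of Lemma \ref{lem:shoot} with unit acceleration up to $\ell$. This adds $O(\sqrt{\ell-\ell'})$ to the action.

If $K=0$, the instanton is increasing. Follow it between $\delta$ and $\ell-\delta$, and finish with unit acceleration, at an additional action $O(\sqrt\delta)$. Reach the state $(\delta,p(\delta))$ from rest with constant acceleration. This costs $O(\delta^2)$, since $c\delta\le p(\delta)\le C\delta$ by Lemma \ref{lem:p}.

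In both cases Lemma \ref{lem:monotone} gives $\limsup\beta^{-1}\inf_\cC J\le\Delta+\Gamma_*$. With (\ref{arrhenius}), this proves $\cE_{\log}=\Gamma_*$. For $K=0$ the upper bound is $\Delta$, so $\Gamma_*=0$.

\emph{Explicit bounds.} Let $K>0$ and, as in \cite{BD96}, let $h_0(r)=\exp(-\gamma\int_0^rp^{-1})$. Then $|h_0'|=\gamma h_0/p$. By (\ref{pODE}) and integration by parts, $\int_0^\ell h_0V'=K+\frac\gamma2\int_0^\ell h_0p$. Since $h_0\le1$ and $\gamma\int_0^\ell p\le\Delta$, for $\eta\in(0,1]$ we have
\[
\Gamma(\eta h_0)=\eta K-\frac{\eta\gamma}2\int_0^\ell\big((1+\eta h_0)^2-1\big)h_0p\ \ge\ \eta K-\frac32\eta^2\Delta\,.
\]
The choice $\eta=K/(3\Delta)$ gives $K^2/(6\Delta)$. Finally,
\[
\gamma\,\Gamma\big(\eta e^{-r}/\gamma\big)=\eta\int_0^\ell e^{-r}\Big(V'-\frac12(\gamma+\eta e^{-r})^2\Big)dr\,,
\]
which is bounded below by a positive constant for a small fixed $\eta$ and all small $\gamma$.
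\end{proof}

\begin{remark}
If the factor $(1+h)^2$ is dropped from (\ref{Gamma}), the functional becomes homogeneous. It then takes a positive value if and only if
\[
\gamma^2<\sup_h\frac{2\int hV'}{\int h^2/|h'|}\,.
\]
The right-hand side is the expression of Benguria and Depassier \cite{BD96} for $\gamma_*^2$. Their principle thus locates the threshold, and the additional factor determines the error below it.
\end{remark}

\section{Second moment minimization}\label{sec:moment}

It takes no extra work to treat all moments of order $\alpha>1$. We set
\[
q=\sqrt{\alpha(\alpha-1)}\,,\qquad\theta=\alpha-q\in(\tfrac12,1)\,,\qquad\kappa=\big(\sqrt\alpha-\sqrt{\alpha-1}\big)^2\in(0,1)\,.
\]
For the second moment, $\kappa=3-2\sqrt2$. These constants satisfy
\begin{equation}\label{constants}
\theta(1-\theta)=q\kappa\,,\qquad\frac2{1-\kappa}=\frac1{1-\theta}=1+\sqrt{\frac{\alpha}{\alpha-1}}\,.
\end{equation}

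\subsection{An explicit subsolution}

Along the instanton, the optimal force is $2\gamma s$. If the velocity is a function $p(r)$ of the position, the natural substitute is $2\gamma p(r)$. The next identity controls the trajectories that deviate from $s=p(r)$. It holds in every dimension.

\begin{lemma}\label{lem:subsol}
Let $p$ be a Lipschitz gradient field on an open subset of $\R^n$, with $\nabla V=\gamma p-(\nabla p)p$ a.e. Then
\begin{equation}\label{WF}
W=\alpha H-\frac q2\,|s-p(r)|^2,\qquad F=2\gamma p
\end{equation}
satisfy $\cH[W,F]=q\,(s-p)\cdot(\nabla p-\kappa\gamma I)(s-p)$ a.e.
\end{lemma}

\begin{proof}
With $y=s-p$, we have $\nabla_sW=\alpha s-qy=\alpha p+\theta y$ and $\nabla_rW=\alpha\nabla V+q(\nabla p)y$. Therefore
\[
s\cdot\nabla_rW-\nabla V\cdot\nabla_sW=q\,y\cdot\big((\nabla p)s+\nabla V\big)=q\,y\cdot(\nabla p)y+\gamma q\,y\cdot p\,.
\]
The remaining terms of $\cH$ are
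\[
-\gamma(p+y)\cdot(\alpha p+\theta y)+\gamma|p+\theta y|^2+\gamma(\alpha-1)|p|^2=-\gamma q\,y\cdot p-\gamma\theta(1-\theta)|y|^2 .
\]
Add the two expressions and use (\ref{constants}).
\end{proof}

\subsection{Lower bound}

We prove the lower bound for a model with extra coordinates, on which the force may depend and act.

\begin{definition}[Product model]\label{def:product}
Let $V$ satisfy Assumption \ref{ass:well}, and let $n\ge1$. The product model has the potential $V(r_1)+\frac12\omega^2|r'|^2$, where $r=(r_1,r')\in\R\times\R^{n-1}$, and the domain $D=\{r_1<\ell\}$.
\end{definition}

For $n=1$ this is the original well. The value of $\Psi$ does not depend on $n$, and $p$, $K$, $\Delta$ keep their one-dimensional meaning.

\begin{lemma}[Uniform moment bound]\label{lem:uniform}
Consider the product model, and fix $\delta\in(0,\frac12]$. To every $\beta$ and $F\in\cC$ one can assign a locally bounded Borel function $\bar F\colon\R\to\R$, with $\bar F=F$ if $n=1$, such that the following holds.

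Let $\varphi$ be a one-dimensional test path. Let $\cT$ be a finite union of compact time intervals that precede its first exit and on which $\dot\varphi\ne0$. Then
\[
\frac1\beta\log M_\alpha(F)\ge-\alpha I(\varphi)+(1-\delta)\frac{\alpha-1}{4\gamma}\int_\cT\big(\bar F(\varphi)-w\big)^2dt-\delta
\]
for all $F\in\cC$ and all $\beta\ge\beta_0$, where $\beta_0$ does not depend on $F$.
\end{lemma}

\begin{proof}
Under $P$, the components of $R'_t$ are independent centered Gaussians. Their variance is $\beta^{-1}$ times a function of $t$ that increases to $\omega^{-2}$. So there is $t_*$, independent of $\beta$, such that the law of $R_t'$ dominates $(1-\delta/2)\nu$ for all $t\ge t_*$, where $\nu$ is the law of $R'_{t_*}$. Put $\bar F(r_1)=\int F_1(r_1,r')\,\nu(dr')$. By Jensen's inequality,
\begin{equation}\label{average}
\E\big[(F_1(r_1,R_t')-z)^2\big]\ge(1-\delta/2)\big(\bar F(r_1)-z\big)^2,\qquad r_1,z\in\R,\ t\ge t_*\,.
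\end{equation}

Let $\varphi$ rest at $0$ for a time $t_*$ before it starts. This changes neither side of the assertion. Let $\tilde P$ be the law under the force $w(t)e_1$, with likelihood ratio $\tilde\sL$. Under $\tilde P$, the process $R'$ keeps its law and is independent of the first coordinate $(R^1,S^1)$. Let $G$ be the event (\ref{tube}) for that coordinate. For small $\rho$ and large $\beta$, we have $\tau\le T$ on $G$ and $\tilde P(G)\ge\frac12$. Changing measure gives
\begin{equation}\label{change}
M_\alpha(F)\ge e^{-\alpha\lambda T}\,\tilde\E\Big[\mathbf 1_G\,\tilde\sL_\tau^{-\alpha}\big(\tilde\sL_\tau/\sL_\tau\big)^{\alpha-1}\Big].
\end{equation}

Both $\log\tilde\sL$ and $\log(\tilde\sL/\sL)$ have the form $N+\frac12\langle N\rangle$ for a continuous local $\tilde P$-martingale $N$. For $\eps\in(0,1)$, the exponential supermartingale inequality shows that $\sup_t(\pm N_t-\frac\eps2\langle N\rangle_t)$ has mean at most $1/\eps$. So there are $\zeta_1,\zeta_2\ge0$ with $\tilde\E\zeta_j\le1/\eps$ such that, on $G$,
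\begin{align*}
\log\tilde\sL_\tau&\le(1+\eps)\beta I(\varphi)+\zeta_1\,,\\
\log(\tilde\sL_\tau/\sL_\tau)&\ge(1-\eps)\frac\beta{4\gamma}\int_0^\tau\big(F_1(R_t)-w(t)\big)^2dt-\zeta_2\,.
\end{align*}
We apply Jensen's inequality under $\tilde P(\,\cdot\,|G)$ to (\ref{change}), and then (\ref{average}) conditionally on the first coordinate. This yields
\begin{equation}\label{jensen}
\begin{aligned}
\frac1\beta\log M_\alpha(F)\ge{}&-\alpha(1+\eps)I(\varphi)-\frac{C_\eps}\beta\\
&+(1-\eps)\Big(1-\frac\delta2\Big)\frac{\alpha-1}{4\gamma}\,\tilde\E\left[\int_0^\tau\big(\bar F(R_t^1)-w(t)\big)^2dt\,\Big|\,G\right].
\end{aligned}
\end{equation}

Since $\bar F$ has no modulus of continuity, we compare $R^1$ with $\varphi$ by a change of time. Enlarge the components of $\cT$ slightly, keeping them disjoint, before the exit, and free of zeros of $\dot\varphi$. On $G$ and for small $\rho$, the path $R^1$ is strictly monotone on each enlarged interval. Its range there contains the range of $\varphi$ on the original interval. Hence there is an injective $C^1$ map $\vartheta\colon\cT\to[0,\tau]$ with
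\[
R^1_{\vartheta(t)}=\varphi(t)\,,\qquad|\vartheta(t)-t|+|\dot\vartheta(t)-1|\le C\rho\,.
\]
We use the continuity of $w$ near $\cT$ and the inequality $(y+z)^2\ge(1-\eps)y^2-z^2/\eps$. For $\rho$ small in terms of $\eps$, and independently of $F$, we obtain on $G$
\begin{align*}
\int_0^\tau\big(\bar F(R^1)-w\big)^2dt&\ge(1-\eps)\int_\cT\big(\bar F(\varphi)-w\circ\vartheta\big)^2dt\\
&\ge(1-\eps)^2\int_\cT\big(\bar F(\varphi)-w\big)^2dt-\eps\,.
\end{align*}
Insert this into (\ref{jensen}), and choose $\eps$ small and then $\beta_0$ large.
\end{proof}

To show that a moment is large, we test the same force against two paths. The instanton determines the force. The second path crawls through a region in which that force is too strong.

\begin{theorem}[Criterion for efficient reweighting]\label{thm:moment}
Consider the product model with $n\ge1$, and let $\alpha>1$ and $\gamma,\lambda>0$.
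\begin{enumerate}
\item[(a)] We have $\cE_\alpha=0$ if and only if
\begin{equation}\label{criterion}
p'\le\kappa\gamma\ \text{ on }(0,\ell)\,,\quad\text{or equivalently,}\quad(1-\kappa)\gamma p\le V'\ \text{ on }(0,\ell)\,.
\end{equation}
\item[(b)] If (\ref{criterion}) holds and $\lambda\ge\gamma$, then $F=2\gamma p(r_1)\mathbf 1_{[0,\ell]}(r_1)e_1$ satisfies $M_\alpha(F)\le e^{-\alpha\beta\Delta}$ for every $\beta>0$.
\item[(c)] We have $(\alpha-1)K\le\cE_\alpha\le(\alpha-1)\Delta$. In particular, as $\gamma\to0$, $\cE_\alpha$ tends to the exponent $(\alpha-1)\Delta$ of crude Monte Carlo.
\end{enumerate}
\end{theorem}

\begin{proof}
The two forms of (\ref{criterion}) are equivalent by (\ref{pODE}).

\emph{Sufficiency and part (b).} It is enough to consider $n=1$. Condition (\ref{criterion}) implies $p(0)=0$. Define $W$ and $F$ by (\ref{WF}) for $0\le r\le\ell$, and set $W=\theta H$ and $F=0$ for $r\le0$. Both definitions give $W(0,s)=\theta s^2/2$. By Lemma \ref{lem:p}, $W$ is regular, with $\partial_s^2W=\theta$.

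For $r>0$, Lemma \ref{lem:subsol} gives $\cH[W,F]\le0$. For $r<0$, we have $\cH[W,F]=-\gamma\theta(1-\theta)s^2\le0$. Finally, $W(\ell,s)=\alpha\Delta+\theta s^2/2$. Lemma \ref{lem:verif} now proves (b). Since $p$ is Lipschitz and vanishes at $0$ and $\ell$, Lemma \ref{lem:rest} applies too. With (\ref{arrhenius}), it gives $\cE_\alpha=0$ for every $\lambda>0$.

\emph{Necessity.} Suppose that $(1-\kappa)\gamma p>V'$ on a nondegenerate compact interval $E\subset(0,\ell)$. By (\ref{constants}),
\[
m:=\int_E\Big((\alpha-1)(2\gamma p-V')^2-\alpha(V')^2\Big)dr>0\,.
\]
Assume that $\cE_\alpha=0$. Then there are $\beta_k\to\infty$ and $F_k\in\cC$ with $\beta_k^{-1}\log M_\alpha(F_k)\to-\alpha\Delta$.

Apply Lemma \ref{lem:uniform} to a truncated instanton of action at most $\Delta+\delta$, with $\cT$ the last passage of $\varphi_*$ through $E$. On this passage the speed is $p$ and the force is $2\gamma p$. We obtain
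\begin{equation}\label{pinned}
\limsup_{k\to\infty}\int_E(\bar F_k-2\gamma p)^2dr\le C\delta\,,
\end{equation}
with $C$ independent of $\delta$.

For $v\in(0,1]$, take a test path that crosses $E$ at constant speed $v$ before its first exit. It can be chosen so that its action outside this passage is at most a constant $C_0$ independent of $v$. On the passage, $w=V'+\gamma v$. Lemma \ref{lem:uniform}, with the same $\delta$ and hence the same $\bar F_k$, gives for large $k$
\begin{multline*}
\frac1{\beta_k}\log M_\alpha(F_k)\ge-\alpha C_0-\delta\\
+\frac1{4\gamma v}\int_E\Big((1-\delta)(\alpha-1)(\bar F_k-V'-\gamma v)^2-\alpha(V'+\gamma v)^2\Big)dr\,.
\end{multline*}
Let $k\to\infty$ and then $\delta\to0$, using (\ref{pinned}). The result is
\[
-\alpha\Delta\ge-\alpha C_0+\frac{m+O(v)}{4\gamma v}\,,
\]
which is false for small $v$. Hence $\cE_\alpha>0$.

\emph{Part (c).} For $F=0$, (\ref{arrhenius}) with $\alpha\lambda$ in place of $\lambda$ gives the upper bound. For the lower bound, let $K>0$, and shift time so that $t=0$ is the last zero of $\varphi_*$. On $(-\infty,0]$, the instanton is a loop from $0$ to $0$, and $\gamma\int_{-\infty}^0\dot\varphi_*^2dt=K$ by (\ref{instanton}). The positions at which this loop turns can accumulate only at $0$.

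Let $E$ be a finite union of compact intervals that avoids these positions and $0$. Put $\cT=\{t\le0\colon\varphi_*(t)\in E\}$. Every level in $E$ is crossed equally often in both directions, so $\int_\cT\bar F(\varphi_*)\dot\varphi_*\,dt=0$ for every $\bar F$. Consequently,
\[
\frac1{4\gamma}\int_\cT\big(\bar F(\varphi_*)-2\gamma\dot\varphi_*\big)^2dt\ge\gamma\int_\cT\dot\varphi_*^2dt\,.
\]
By enlarging $E$, the right-hand side can be made arbitrarily close to $K$. Lemma \ref{lem:uniform} for truncated instantons gives $\cE_\alpha\ge(\alpha-1)K$. By Lemma \ref{lem:p}, $K\to\Delta$ as $\gamma\to0$.
\end{proof}

\begin{remark}\label{rem:overdamped}
The derivation of (\ref{pinned}) works for every compact interval in $(0,\ell)$. Thus, for $n=1$, a temperature-independent force with subexponential relative variance must equal $2\gamma p$ a.e.\ on $(0,\ell)$. The force $2V'$, which inverts the potential as suggested by the overdamped theory, differs from it by $2pp'\not\equiv0$. It is therefore not logarithmically efficient at any finite friction.
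\end{remark}

\subsection{Explicit thresholds}

For $\alpha>1$, define
\begin{equation}\label{gammaalpha}
\gamma_\alpha=\frac{\omega}{\sqrt{k(1-k)}}\,,\qquad k=\min\{\kappa,\tfrac12\}\,.
\end{equation}
Then $\gamma_\alpha=2\omega$ for $\alpha\le9/8$, $\gamma_2^2=\frac12(7+5\sqrt2)\,\omega^2$, and $\gamma_\alpha\sim2\sqrt\alpha\,\omega$ as $\alpha\to\infty$. For $\gamma\ge2\omega$, let $\mu\in(0,\gamma/2]$ be the smaller root of $\mu(\gamma-\mu)=\omega^2$. Then
\begin{equation}\label{mu}
\gamma\ge\gamma_\alpha\iff\gamma\ge2\omega\ \text{ and }\ \mu\le\kappa\gamma\,.
\end{equation}

\begin{corollary}[Critical friction]\label{cor:threshold}
In addition to Assumption \ref{ass:well}, let $V''\le V''(0)=\omega^2$ on $[0,\ell]$. Then, for $n=1$, we have $\cE_{\log}=0$ if and only if $\gamma\ge2\omega$. In the product model with any $n\ge1$, we have $\cE_\alpha=0$ if and only if $\gamma\ge\gamma_\alpha$.
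\end{corollary}

\begin{proof}
Since $V'(r)\le\omega^2r$, (\ref{kpp}) gives $\gamma_*=2\omega$. The first claim follows from Theorem \ref{thm:log}.

Let $\gamma\ge\gamma_\alpha$. Where $(\gamma-\mu)p>V'$, we have $p'>\mu$, and hence $((\gamma-\mu)p-V')'>\omega^2-V''\ge0$. Since $(\gamma-\mu)p-V'$ vanishes at $\ell$, it cannot be positive anywhere. So $p'\le\mu\le\kappa\gamma$.

Conversely, assume (\ref{criterion}). Then $p(0)=0$ and $m:=\limsup_{r\downarrow0}p(r)/r\le\kappa\gamma$. Dividing the identity $\frac12p(r)^2+V(r)=\gamma\int_0^rp$ by $r^2/2$ and letting $r\to0$ gives $m^2+\omega^2\le\gamma m$. Hence $\gamma\ge2\omega$ and $\mu\le m\le\kappa\gamma$. Now use (\ref{mu}) and Theorem \ref{thm:moment}.
\end{proof}

\begin{example}
Consider the double-well potential $\frac12(x^2-1)^2$ of \cite[Sec.~5]{source}, with start at $x=-1$ and exit at $x=0$. Here $\omega=2$, and there are three regimes. For $\gamma<4$, both estimators have exponentially large errors, whatever position-dependent force is used. For $4\le\gamma<\sqrt{14+10\sqrt2}\approx5.30$, the estimator without reweighting can attain the Arrhenius exponent, but every reweighted estimator has exponentially large relative variance. For all larger $\gamma$, both exponents $\cE_{\log}$ and $\cE_2$ vanish.
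\end{example}

\section{High-dimensional systems}\label{sec:highdim}

\subsection{Moment generating function}

With two or more coordinates, a path can avoid retracing itself. The position then reveals the time, and with it the momentum.

\begin{theorem}\label{thm:clock}
Let $n\ge2$ and $\gamma,\lambda>0$. Every test path $\varphi$ satisfies
\[
\limsup_{\beta\to\infty}\frac1\beta\inf_{F\in\cC}J(F)\le I(\varphi)\,.
\]
\end{theorem}

\begin{proof}
We modify $\varphi$ three times. Each modification keeps it a test path and changes its action by an arbitrarily small amount.

First, approximate $w$ in $L^2$ by a smooth force that equals a constant $w_0\ne0$ near $t=0$, and solve for the path. Then $\varphi(t)=\frac12w_0t^2+O(t^3)$. So $\varphi$ is injective on some interval $[0,2t_1]$, with $\dot\varphi\ne0$ on $(0,2t_1]$.

Second, we use the standard consequence of the multijet transversality theorem \cite{GG} that a generic smooth curve in $\R^n$, $n\ge2$, is immersed, misses a given point, and has only transversal double points (none if $n\ge3$). These conditions already hold on $(0,2t_1]$, so a $C^2$-small perturbation that vanishes on $[0,t_1]$ achieves them on $(0,T]$. We then have $\varphi(t)\ne0$ and $\dot\varphi(t)\ne0$ for $t>0$, and the double points are finite in number. After decreasing $T$ slightly, $\varphi(T)$ is not one of them.

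Third, let $t_j$ run through the times at which a double point is visited. Let $x_j$ be the solution of $\ddot x+\gamma\dot x+\nabla V(x)=0$ with the same position and velocity as $\varphi$ at $t_j$. Take a smooth, compactly supported $\chi$ that equals $1$ near $0$, and replace $\varphi$ by
\[
\varphi+\sum_j\chi\big((t-t_j)/\eps\big)\,(x_j-\varphi)\,.
\]
Since $x_j-\varphi=O(|t-t_j|^2)$, this changes $\varphi$ by $O(\eps)$ in $C^1$. It changes $\ddot\varphi$ by $O(1)$ on a set of length $O(\eps)$, so the action changes by $O(\eps)$. For small $\eps$, transversality implies that the self-intersections are exactly the old ones. Now $w$ vanishes near every $t_j$.

Every point of the curve has a neighborhood that carries a smooth vector field with value $w(t)$ at $\varphi(t)$. Near $0$ take the constant $w_0$, and near a double point take zero. Elsewhere the curve is a single embedded arc, and we extend $w$ from it. A partition of unity gives $F\in C_c^\infty$ with $F(\varphi(t))=w(t)$ on $[0,T]$. Lemma \ref{lem:test} completes the proof.
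\end{proof}

Combining this with (\ref{gibbs}), (\ref{arrhenius}) and Theorem \ref{thm:moment} separates the two control problems.

\begin{corollary}[Separation]\label{cor:separation}
In the product model with $n\ge2$, we have $\cE_{\log}=0$ for all $\gamma,\lambda>0$. On the other hand, $\cE_2>0$ whenever (\ref{criterion}) fails for $\alpha=2$, and $\cE_2\ge\Delta-\gamma\ell\sqrt{2\Delta}$.
\end{corollary}

The cost $J$ is determined by typical controlled trajectories, and these can keep time in an auxiliary coordinate. The second moment also receives contributions from trajectories that do not.

\subsection{Second moment minimization}

In this subsection, $V$ has a bounded Hessian and at least two nondegenerate local minima, one of them at $0$. We let $\omega>0$ be any number with $\nabla^2V\le\omega^2I$ on $\R^n$, and we define $\gamma_\alpha$ and $\mu$ from it as before. For $\gamma\ge2\omega$, set
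\begin{equation}\label{psi}
\psi(r)=\sup\left\{\int_0^\infty e^{-\gamma t}\Big(V(x)-\frac12|\dot x|^2\Big)dt\ \colon\ x(0)=r\right\}.
\end{equation}
The supremum runs over locally absolutely continuous paths with $x,\dot x\in L^2(e^{-\gamma t}dt)$. Value functions of this type, and the fact that their gradient flows solve a second order equation, are familiar from the weighted energy-dissipation principle \cite{RSSS}.

\begin{lemma}\label{lem:psi}
The function $\psi$ is finite and continuously differentiable, and $p=\nabla\psi$ is globally Lipschitz. Moreover:
\begin{enumerate}
\item[(a)] $\gamma\psi=V+\frac12|p|^2$, and a.e.\ we have $\nabla p\le\mu I$ and $\nabla V=\gamma p-(\nabla p)p$;
\item[(b)] $p\cdot\nabla V\ge(\gamma-\mu)|p|^2$, and $p$ and $\nabla V$ have the same zeros;
\item[(c)] every solution of $\dot x=-p(x)$ solves $\ddot x+\gamma\dot x+\nabla V(x)=0$, and the nondegenerate local minima of $V$ are asymptotically stable for $\dot x=-p(x)$.
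\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{app:psi}.
\end{proof}

Let $D$ be the interior of the closure of the basin of attraction of $0$ for $\dot x=-p(x)$. Its boundary is nonempty, because $V$ has a second well. We put $\Delta=\min_{\partial D}V$.

\begin{theorem}[An efficient bias potential]\label{thm:highdim}
Let $V$ and $D$ be as above, and let $\alpha>1$, $\gamma\ge\gamma_\alpha$ and $\lambda\ge n\gamma$. Then $\Psi=e^{-\beta\Delta+o(\beta)}$, and the force $F=2\gamma\nabla\psi$ satisfies
\[
M_\alpha(F)\le e^{-\alpha\beta\Delta}\quad\text{for every }\beta>0\,.
\]
In particular, $\cE_\alpha=0$. Conversely, for every $n\ge1$ there is such a potential for which $D$ is the same half-space for all $\gamma\ge2\omega$, and for which the exit from this half-space has $\cE_\alpha>0$ for all $\gamma<\gamma_\alpha$ and $\lambda>0$.
\end{theorem}

\begin{proof}
The set $\partial D$ is closed and invariant under $\dot x=-p(x)$. Since $\gamma\psi\ge V$, the function $\psi$ attains its minimum over $\partial D$ at some point $r_*$. It decreases strictly along nonconstant orbits, so $p(r_*)=0$ and $\gamma\psi(r_*)=V(r_*)$.

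By Lemma \ref{lem:psi}, the function $\mu\psi-\frac12|p|^2=V-(\gamma-\mu)\psi$ is nonincreasing along orbits. Along every forward orbit $\int|p|^2dt<\infty$, so $p\to0$ along a sequence of times. Hence $\mu\psi-\frac12|p|^2\ge\mu\psi(r_*)$ on $\partial D$. Using (\ref{mu}), we obtain on $\partial D$
\[
V-V(r_*)=\gamma\big(\psi-\psi(r_*)\big)-\frac12|p|^2\ge\frac{\gamma-\mu}{2\mu}|p|^2\ge\frac{1-\kappa}{2\kappa}|p|^2 .
\]
In particular, $\Delta=V(r_*)$.

Let $W$ be given by (\ref{WF}). By (\ref{constants}), $q/\theta=(1-\theta)/\kappa\le(1-\kappa)/\kappa$. Therefore
\[
\min_sW(r,s)=\alpha\Big(V-\frac{q}{2\theta}|p|^2\Big)\ge\alpha\Delta\quad\text{for }r\in\partial D\,.
\]
Furthermore, $W(0,0)=0$ and $\gamma\operatorname{tr}\nabla_s^2W=n\gamma\theta\le\alpha\lambda$. Since $\nabla p\le\mu I\le\kappa\gamma I$, Lemma \ref{lem:subsol} gives $\cH[W,F]\le0$. Lemma \ref{lem:verif} yields the moment bound, and (\ref{gibbs}) then gives $\Psi\le e^{-\beta\Delta}$.

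For the lower bound on $\Psi$, take a point $r$ of the basin close to $r_*$. By Lemma \ref{lem:psi}(c) and the computation (\ref{instanton}), the reversed orbit of $r$ leads from $(0,0)$ to $(r,p(r))$ with action $\gamma\psi(r)$. This is close to $\Delta$. The state $(r_*,0)$ is a rest point, and there are points outside $\overline D$ arbitrarily close to $r_*$. So there are test paths with action arbitrarily close to $\Delta$, and Lemma \ref{lem:test} applies.

For the converse, take $V(r)=\omega^2(1-\cos r)$ on $[0,2\pi]$, extended smoothly with $\omega^2/2\le V''\le\omega^2$ outside this interval. Assumption \ref{ass:well} holds with $\ell=\pi$. In the corresponding product model, $\psi$ is a sum of functions of single coordinates. By Lemma \ref{lem:psi}(b), their derivatives have the same signs as the derivatives of the respective potentials. Thus $D=\{r_1<\pi\}$, and Corollary \ref{cor:threshold} gives $\cE_\alpha>0$ for $\gamma<\gamma_\alpha$.
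\end{proof}

The biased potential in Theorem \ref{thm:highdim} is $V-2\gamma\psi=-V-|\nabla\psi|^2$. It is the inverted potential of the overdamped theory with a correction for inertia. Remark \ref{rem:overdamped} shows that the correction cannot be omitted in general.

\section{Conclusions}\label{sec:fin}

We have examined how far the use of position-dependent controls in \cite{source} can be pushed beyond the high friction regime. For the exit problems studied here, a fixed friction suffices at all low temperatures if the force is adapted to it. In one dimension there are sharp criteria for both control formulations. When they fail, no choice of basis functions and no number of policy iterations can help, as long as the output is a stationary function of the position. The two formulations have the same unrestricted optimizer, but different thresholds within this class. In the product model with $n\ge2$, the formulation without reweighting has no threshold at all, which supports the preference for it expressed in \cite{source}.

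The comparison has limits. The condition $\cE_{\log}=0$ concerns the Arrhenius exponent only, and we do not estimate prefactors or the temperatures at which the asymptotics set in. The upper bounds on $J$ use the cutoff at time $\beta^2$. We have bounded $\cE_\alpha$ when it is positive, but have not computed it, and in higher dimensions the lower bounds are proved for product potentials. Committor functions, random initial states and matrix-valued friction remain to be treated.

\appendix

\section{Subsolutions near rest points}\label{app:rest}

\begin{proof}[Proof of Lemma \ref{lem:rest}]
We flatten $W$ and switch off $F$ near the two rest points, slowly on a logarithmic scale. A strict subsolution absorbs the resulting error.

For $\Lambda=\frac12H+a\,b(r)s$ with a small $a>0$, (\ref{bV}) gives
\[
\cH[\Lambda,0]=\Big(ab'-\frac\gamma4\Big)s^2-abV'+\gamma a^2b^2\le-c_1(s^2+b^2)
\]
for some $c_1>0$. Moreover, $\Lambda(0,0)=0$ and $\Lambda(\ell,s)\ge0$.

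Fix a small $d_0<\ell/2$. For every $\eps\in(0,1)$ there is a smooth $\chi\colon[0,\infty)\to[0,1]$ that vanishes near $0$, equals $1$ on $[d_0,\infty)$, and satisfies $d|\chi'(d)|+d^2|\chi''(d)|\le\eps$. For $r_0\in\{0,\ell\}$, write $d=|(r-r_0,s)|$. In the strip $|r-r_0|\le d_0$, set
\[
\hat W=W(r_0,0)+\chi(d)\big(W-W(r_0,0)\big)\,,\qquad\hat F=\chi(|r-r_0|)\,F\,.
\]
Outside the two strips, set $(\hat W,\hat F)=(W,F)$.

In each strip, $s$, $V'$, $F$ and $\partial_sW$ are $O(d)$. Also $W-W(r_0,0)=O(d^2)$ for $d\le d_0$. Hence, with $C$ independent of $\eps$,
\[
|\nabla\hat W-\chi(d)\nabla W|\le C\eps d\,,\qquad|\hat F-\chi(d)F|\le C\eps|r-r_0|\log\frac{d}{|r-r_0|}\le C\eps d\,.
\]
By convexity, $\cH$ is nonpositive at the argument $(\chi(d)\nabla W,\chi(d)F)$. So $\cH[\hat W,\hat F]\le C\eps d^2$ in the strips. It follows that $\cH[\hat W,\hat F]\le C\eps(s^2+b^2)$ a.e.\ in $D\times\R$.

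Let $0<\eta<\min\{1,2\lambda/\gamma\}$, and put
\[
\tilde W=(1-\eta)\hat W+\eta\Lambda\,,\qquad\tilde F=(1-\eta)\hat F\,.
\]
If $\eps$ is small in terms of $\eta$, convexity gives $\cH[\tilde W,\tilde F]\le-\frac12\eta c_1(s^2+b^2)$.

In a neighborhood of the rest points, $\gamma\partial_s^2\tilde W=\gamma\eta/2\le\alpha\lambda$. Outside this neighborhood, $\partial_s^2\tilde W$ is bounded and $s^2+b^2$ is bounded away from zero. So the differential inequality of Lemma \ref{lem:verif} holds for all large $\beta$. Since $\tilde W(0,0)=0$ and $\tilde W(\ell,s)\ge(1-\eta)\alpha\Delta$, we get
\[
M_\alpha(\tilde F)\le e^{-(1-\eta)\alpha\beta\Delta}.
\]
Letting $\eta\to0$ proves the lemma.
\end{proof}

\section{Construction of the bias potential}\label{app:psi}

\begin{proof}[Proof of Lemma \ref{lem:psi}]
Integration by parts and the relation $\mu(\gamma-\mu)=\omega^2$ give, for every admissible path with $x(0)=r$,
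\[
\int_0^\infty e^{-\gamma t}\big(|\dot x|^2-\omega^2|x|^2\big)dt=\int_0^\infty e^{-\gamma t}|\dot x-\mu x|^2dt-\mu|r|^2 .
\]
Consequently,
\[
\psi(r)-\frac\mu2|r|^2=\sup_{x(0)=r}\int_0^\infty e^{-\gamma t}\Big(V(x)-\frac{\omega^2}2|x|^2-\frac12|\dot x-\mu x|^2\Big)dt\,.
\]
The function $V(x)-\frac12\omega^2|x|^2$ is concave, with maximum $0$ at the origin. So the functional on the right is nonpositive and concave in the path. Its supremum under the linear constraint $x(0)=r$ is therefore finite and concave in $r$.

On the other hand, write $x=r+z$ with $z(0)=0$ in (\ref{psi}). This exhibits $\psi$ as a supremum of functions of $r$ whose Hessians are bounded below by $-\gamma^{-1}\|\nabla^2V\|_\infty I$. Thus $\psi$ is both semiconcave and semiconvex. It follows that $\psi$ is continuously differentiable with a Lipschitz gradient $p$, and that $\nabla p\le\mu I$ a.e. The dynamic programming equation for (\ref{psi}) therefore holds classically:
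\[
\gamma\psi=\sup_{v\in\R^n}\Big(V-\frac12|v|^2+v\cdot p\Big)=V+\frac12|p|^2 .
\]
Differentiating it completes the proof of (a).

Part (a) implies $p\cdot\nabla V\ge(\gamma-\mu)|p|^2$ and $|\nabla V|\le C|p|$ a.e. Both inequalities hold everywhere by continuity, which proves (b).

The flow of $-p$ is bi-Lipschitz on bounded time intervals. By Fubini's theorem, for almost every initial point the identities in (a) hold at $x(t)$ for almost every $t$. For such an orbit,
\[
\ddot x=(\nabla p)p=\gamma p-\nabla V=-\gamma\dot x-\nabla V(x)\,.
\]
In integrated form, this equation extends to all orbits by continuity. Finally, a nondegenerate local minimum of $V$ is an isolated zero of $p$ by (b). It is a strict local minimum of $\psi$, because $\gamma\psi\ge V$ with equality at that point. Hence it is asymptotically stable for the gradient flow of $\psi$, which proves (c).
\end{proof}

\end{document}
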